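\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Net}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Distribution Approximation without Score Approximation:\\
Diffusion Models with $d+O(1)$ Neurons Are Universal}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximation theorems for diffusion models work by approximating the score
function, so their networks grow as the error decreases. We prove that this
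growth is not needed to approximate the distribution. There is an absolute
constant $N_0$ such that, in every dimension $d\ge2$, the standard reverse
diffusion driven by one hidden layer of $d+N_0$ softplus neurons approximates
every density in total variation. It also approximates in Kullback--Leibler
(KL) divergence every density with finite entropy and a finite sixth moment. No
auxiliary coordinates are used, and fewer than $d$ neurons do not suffice. What
has to grow is the number $B$ of bits per weight, and we determine how fast.
On a H\"older class of smoothness $\beta$, the same architecture has
worst-case KL error $B^{-2\beta/d}$ up to logarithms, which no generative model
described by $O(B)$ bits can improve. In all dimensions above an absolute
constant, polynomially many bits suffice for every Gaussian-smoothed,
efficiently samplable distribution. In contrast, no non-Gaussian member of the
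H\"older class has a score that one hidden layer of bounded width can
approximate. The proof makes the reverse process execute a fixed number of
quadratic flows, which read the target from the digits of the weights.
\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

A score-based diffusion model turns noise into data by running a stochastic
differential equation (SDE) whose drift is supplied by a neural network. A basic
question about such a model is which distributions it can represent, and how
large the network has to be.

The usual answer passes through the \emph{score function}
\[
s(x,t)=\nabla_x\log p_t(x),
\]
where $p_t$ is the density of the noised data. Girsanov's theorem bounds the KL
divergence between the data law $\mu$ and the generated law $\mu_\theta$ by the
$L^2$ error of the network $s_\theta$ plus a prior mismatch. Truong
\cite{Truong} combined this bound with Hornik's theorem \cite{Hornik} to obtain
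a universal approximation theorem for networks of the form
\begin{equation}\label{eq:net}
s_\theta(x,t)=\sum_{i=1}^N\alpha_i\,\sigma(u_i^\top x+c_it+b_i),
\qquad \alpha_i,u_i\in\R^d,\quad c_i,b_i\in\R .
\end{equation}
That paper asks for rates $\KL(\mu\|\mu_\theta)=O(N^{-\alpha})$ as a way to
characterize the expressive power of these models.

We show that $N$ does not have to grow at all. For the softplus activation, every
$d\ge2$, and every $\mu$ with finite entropy and a finite sixth moment,
\[
\inf\bigl\{\KL(\mu\|\mu_\theta):\ s_\theta\text{ has }d+N_0\text{ neurons}\bigr\}=0,
\]
where $N_0$ is an absolute constant (Theorem~\ref{thm:main}). The noise
schedule, the horizon and the prior are fixed in advance. At least $d$ neurons
are necessary, so the minimal width of a universal diffusion model is $d+O(1)$.

The rate question then becomes a question about precision. If each weight has
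$B$ bits, the worst-case error over a H\"older class $\mathcal H_\beta$ satisfies
\[
c\,B^{-2\beta/d}\le
\sup_{\mu\in\mathcal H_\beta}\inf_\theta\KL(\mu\|\mu_\theta)
\le C\,B^{-2\beta/d}(\log B)^{5\beta}
\]
(Theorem~\ref{thm:rate}). For targets that have an efficient sampler, $B$ is
polynomial in the size of the sampler, the dimension and the logarithm of the
inverse error (Theorem~\ref{thm:eff}). Score approximation cannot give these
results, because it fails at every fixed width
(Proposition~\ref{prop:score}).

The proof has three parts.

First, we show that a fixed number of flows of quadratic vector fields in the
plane can round a real number to the nearest integer and look that integer up in
an arbitrary table. Rounding is done by winding the line into a spiral and
sliding each turn of the spiral to a single point.

Second, we show that the reverse SDE can execute such flows, with a bounded
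number of neurons for each, during a time so short that the noise has no effect.
The remaining coordinates are filled in by linear oscillators, at a cost of one
neuron per coordinate.

Third, the network switches itself off and the noise smooths the resulting
atoms. This produces an arbitrary finite mixture of Gaussians with a common small
variance.

These are theorems about representation. The networks have very large weights,
they are far from being scores, and we do not claim that score matching finds
them.

Section~2 reviews earlier work, Section~3 fixes the model, and Section~4 lists
the assumptions. Sections~5 and~6 carry out the construction. Section~7 states
and proves the main theorems, and Section~8 describes what remains open.

\section{Related Work}

\paragraph{Approximation Theory for Diffusion Models.}
The SDE formulation is due to Song et al.~\cite{Song}, and the passage from score
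error to distribution error is developed in \cite{SongML,ChenChewi}. Tzen and
Raginsky \cite{TzenRaginsky} proved an early expressivity theorem by
approximating the F\"ollmer drift. Quantitative score approximation is available
for smooth densities \cite{Oko}, for data on a subspace \cite{ChenHuang}, and
for shallow networks \cite{LiuYangZhu}. In these works, as in \cite{Truong}, the
number of neurons tends to infinity as the error tends to zero.

\paragraph{Gaps between Scores and Distributions.}
Dogariu and Bruna \cite{DogariuBruna} give distributions that are generated by
small residual networks but whose scores need wide shallow networks. A
statistical gap between learning a distribution and learning its score is shown
in \cite{Easier}. Liu \cite{Liu} shows that a diffusion whose drift need not be a
score can simulate a counter machine. That work shares our freedom to choose the
drift, but it concerns decision problems and general smooth force fields.

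\paragraph{Universal Approximation at Fixed Size.}
Networks of fixed size can approximate all continuous functions if the activation
is specially constructed \cite{MaiorovPinkus} or involves periodic functions
\cite{Yarotsky}. Yarotsky also proves that this is impossible for the usual
activations, including softplus. The pattern of rounding, exponentiating and then
reading a digit with a periodic function comes from this literature; see in
particular \cite{ShenYangZhang}. Space-filling curves were used in generative
networks by Bailey and Telgarsky \cite{BaileyTelgarsky}.

\paragraph{Universality through Dynamics.}
The closest earlier result that we know is due to Zhang, Lu and Zhao
\cite{ZhangLuZhao}. They approximate functions by iterating one multilayer ReLU
block of fixed size in a space of higher dimension. Ruiz-Balet and Zuazua
\cite{RuizZuazua} transport densities with a narrow neural ODE whose weights
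switch in time, so that the number of parameters grows with the accuracy.
Bournez and Pouly \cite{BournezPouly} construct a universal polynomial ODE, and
Bournez, Gra\c{c}a and Pouly \cite{BGP16,BGP17} characterize polynomial time by
polynomial ODEs. We use that characterization in Theorem~\ref{thm:eff}.

\paragraph{Our Contribution.}
To our knowledge, Theorem~\ref{thm:main} is the first universal approximation
theorem for a diffusion model with a fixed finite number of parameters. It uses a
standard activation, one hidden layer and the original state space, and it holds
in the presence of nondegenerate noise. Its width is optimal up to an additive
constant, and its precision is optimal on H\"older classes up to logarithms.

\section{Background}

We write $|\cdot|$ for the Euclidean norm, $\phi_\gamma$ for the density of
$\mathcal N(0,\gamma^2I_d)$, and $\phi=\phi_1$. A law and its density are denoted
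by the same symbol.

\subsection{Forward Diffusion Process}

The data $X_0\sim\mu$ are noised by
\[
dX_t=-\kappa(t)X_t\,dt+g(t)\,dW_t,\qquad t\in[0,T].
\]
The density of $X_t$ is $p_t$, and its score is $s(\cdot,t)=\nabla\log p_t$.

\subsection{Reverse-Time Diffusion}

In the generation time $\tau=T-t$, the model is
\begin{equation}\label{eq:sde}
dY_\tau=\bigl(\kappa Y_\tau+g^2s_\theta(Y_\tau,T-\tau)\bigr)d\tau+g\,dW_\tau,
\qquad Y_0\sim p_{\mathrm{prior}} .
\end{equation}
Here and below, $\kappa$ and $g$ are evaluated at $T-\tau$. The network
\eqref{eq:net} is globally Lipschitz, so \eqref{eq:sde} has a unique strong
solution. The generated distribution $\mu_\theta$ is the law of $Y_T$.

If the network vanishes after time $\tau$, then $Y_T$ given $Y_\tau$ has law
$\mathcal N(m_\tau Y_\tau,\Sigma_\tau I_d)$, where
\[
m_\tau=\exp\int_\tau^T\kappa,\qquad \Sigma_\tau=\int_\tau^Tg^2m^2 .
\]
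Put $\gamma_0=\min(1,\Sigma_{T/2}^{1/2})$. For each $\gamma\in(0,\gamma_0]$ there is
a time $\tau_*\in[T/2,T)$ with $\Sigma_{\tau_*}=\gamma^2$.

\subsection{Problem Formulation}

Let $\Net(N)$ be the set of parameters $\theta$ of networks \eqref{eq:net} with at
most $N$ neurons. Let $\Net(N,B)$ be the subset in which every scalar parameter lies in
$2^{-B}\mathbb Z\cap[-2^B,2^B]$. We ask for the least $N$ such that
$\{\mu_\theta:\theta\in\Net(N)\}$ is dense, and for the rate at which the error
then decreases with $B$.

\section{Assumptions}

The following two assumptions are in force from now on.

\begin{assumption}[Schedule and Prior]\label{ass:schedule}
The function $\kappa$ is continuous, $g$ is Lipschitz and strictly positive on
$[0,T]$, and $p_{\mathrm{prior}}=\mathcal N(0,v_0I_d)$ for some $v_0>0$.
\end{assumption}

The prior need not be close to $p_T$. The letter $C$ denotes constants that may
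depend on $\kappa,g,T,v_0$. They do not depend on $d$ unless we say so.

\begin{assumption}[Activation]
The activation is the softplus function $\sigma(z)=\log(1+e^z)$.
\end{assumption}

We use that $\sigma''$ is an even probability density, and that
\begin{equation}\label{eq:softplus}
|\sigma'''(z)|\le\sigma''(z)\le e^{-|z|},\qquad
0\le\sigma(z)-\max(z,0)\le1 .
\end{equation}

\begin{example}[Variance-Preserving Diffusion Models]
The choice $\kappa=g^2/2$, with $g^2$ positive and affine and $v_0=1$, satisfies
Assumption~\ref{ass:schedule}.
\end{example}

\begin{example}[Variance-Exploding Diffusion Models]
So does the choice $\kappa=0$, with $g$ constant or exponential and any $v_0$.
\end{example}

\section{Quadratic Flows to Table Lookup}

This section is deterministic. It takes place in $\R^n$ for a fixed $n\ge2$, on
which the constants may depend. In our applications $n$ is bounded by an absolute
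constant. We identify a scalar $\xi$ with $(\xi,0,\dots,0)$ and a coordinate plane
with $\mathbb C$.

\begin{definition}
A \emph{program} of length $J$ is a list $Q_1,\dots,Q_J$ of polynomial vector
fields of degree at most two, where $Q_j$ is followed during $[j-1,j]$. We write
$\Phi_{t,t'}$ for its flow and $\Phi=\Phi_{0,J}$. For $M\ge2$, the program is
\emph{$M$-tame} on $D\subset\R^n$ if its coefficients are bounded by $M$, $\Phi$ is
defined on $D$, and the following holds. Whenever $x\in D$, $0\le t\le t'\le J$ and
$|y-\Phi_{0,t}(x)|\le1/M$, the point $\Phi_{t,t'}(y)$ is defined, $|y|\le M$, and
$\|\nabla\Phi_{t,t'}(y)\|\le M$.
\end{definition}

\begin{definition}
A map $F:D\to\R^n$ is \emph{realizable with size $H\ge2$} if for every
$\eta\in(0,1)$ there is a program of length at most $J$ that is $(H/\eta)^C$-tame
on $D$ and satisfies $\sup_D|\Phi-F|\le\eta$. This is always asserted for a family
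of maps, with $J$ and $C$ the same for the whole family.
\end{definition}

\begin{lemma}[Closure]\label{lem:closure}
\textup{(a)} If $F_1$ on $D_1$ and $F_2$ on $D_2\supset F_1(D_1)$ are realizable with
size $H$, so is $F_2\circ F_1$.

\textup{(b)} If for every $\eta\in(0,1)$ the map $F$ is uniformly within $\eta$ of a
map realizable with size $(H/\eta)^C$, then $F$ is realizable with size $H$.
\end{lemma}

\begin{proof}
For (a), choose an $M_2$-tame program for $F_2$ with error $\eta/2$. Then choose an
$M_1$-tame program for $F_1$ with error $\eta/(4M_2^2)$. Under the second program,
the output of the first at $x$ stays within $\eta/(4M_2)$ of the trajectory of
$F_1(x)$. So the concatenation has error at most $\eta$. A point within
$1/(2M_1M_2)$ of the trajectory during the first program is carried to within
$1/M_2$ of $F_1(x)$. By the chain rule, the concatenation is $2M_1M_2$-tame.
Part (b) follows from the definition.
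\end{proof}

We apply this lemma only a bounded number of times.

\begin{lemma}[Elementary Operations]\label{lem:ops}
The following maps are realizable with size $H$.
\begin{enumerate}
\item[(a)] The affine map $x\mapsto Ax+b$ on $|x|\le H$, where $\|A\|,|b|\le H$ and $\det A\ge0$.
\item[(b)] The exponential $\xi\mapsto e^\xi$ on $|\xi|\le\log H$.
\item[(c)] The twist $z\mapsto ze^{\ii\omega|z|^2}$ of a coordinate plane, on $|x|\le H$, where $|\omega|\le H$.
\item[(d)] The circle map $\xi\mapsto e^{\ii\xi}$ on $|\xi|\le H$.
\item[(e)] The rounding map $\xi\mapsto j$, on the set where $|\xi|\le H$ and $|\xi-j|\le\frac12-\frac1H$ for some $j\in\mathbb Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $A=O_1\Delta O_2$ with $O_1,O_2\in SO(n)$ and $\Delta$ diagonal and
nonnegative. Replace $\Delta$ by $\Delta+(\eta/H)I$. Each factor is now the
exponential of a skew or diagonal matrix, and the partial flows have norm at most
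$H+1$. A constant field adds $b$.

(b) Translate to $(\xi,1)$ and follow the field $(0,x_1x_2)$, whose flow is
$(x_1,x_2e^{tx_1})$. Then apply the singular linear map
$(x_1,x_2)\mapsto(x_2,0)$.

(c) Consider $\dot z=\ii a(1+\operatorname{Re}z)z$ on $|z|\le1/2$, with $a\in\R$. The
radius $\rho$ is conserved, and the angle obeys $\dot\vartheta=a(1+\rho\cos\vartheta)$.
The periodic function $1/(1+\rho\cos\vartheta)$ has mean $(1-\rho^2)^{-1/2}$ and
differs from its mean by $O(\rho)$. Separating variables, we find that in unit time
the angle advances by
\[
a\sqrt{1-\rho^2}+O(\rho)=a-\tfrac12a\rho^2+O(\rho+|a|\rho^4).
\]
Moreover,
\[
\frac{\partial\vartheta(t)}{\partial\vartheta(0)}
=\frac{1+\rho\cos\vartheta(t)}{1+\rho\cos\vartheta(0)}\le3,
\]
and variation of constants gives $|\partial\vartheta(t)/\partial\rho|\le3|a|$ for
$t\le1$. Hence this flow is $C(1+|a|)$-tame on $|z|\le1/4$.

Now multiply $z$ by $\eps$, apply the flow with $a=-2\omega/\eps^2$, and multiply by
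$e^{-\ii a}/\eps$. The result is $ze^{\ii\omega|z|^2}+O(\eps H^2+\eps^2H^6)$. Take
$\eps=\eta/(CH^3)$ and use Lemma~\ref{lem:closure}.

(d) Send $\xi$ to $1+\eps\xi$, twist with $\omega=1/(2\eps)$, and rotate by
$-\omega$. This realizes the spiral
\begin{equation}\label{eq:spiral}
\xi\mapsto(1+\eps\xi)\,e^{\ii(\xi+\eps\xi^2/2)}
\end{equation}
with size $H/\eps$. It is within $O(\eps H^2)$ of $e^{\ii\xi}$.

(e) Let $\eps=\eta/(CH^3)$ and apply \eqref{eq:spiral} to $2\pi\xi$. The resulting
point $z$ has principal argument $\vartheta=2\pi(\xi-j)+O(\eps H^2)$. Thus
$|\vartheta|\le\pi-1/H$ and
\begin{equation}\label{eq:invariant}
\log|z|-\eps\vartheta=2\pi\eps j+O(\eps^2H^2).
\end{equation}
Next follow the quadratic field
\[
\dot z=-a(\eps+\ii)\,z\operatorname{Im}z,\qquad a=2\log(H/\eps).
\]
Along it, $\dot\vartheta=-a|z|\sin\vartheta$ and $\frac{d}{dt}\log|z|=\eps\dot\vartheta$.
So the left side of \eqref{eq:invariant} is conserved.

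The real axis consists of fixed points, so no orbit crosses it, and $|z|$ changes
by a factor of at most $e^{\pi\eps}$. By Gronwall's inequality the flow is
$e^{Ca}$-tame on $|z|\le2$.

On our trajectories $|z|\ge1/2$. Hence $|\tan(\vartheta/2)|$, which is initially at
most $2H$, decays exponentially at rate at least $a/2$. At time one,
$|\vartheta|\le4\eps$, and \eqref{eq:invariant} gives
\[
\frac{\operatorname{Re}z-1}{2\pi\eps}=j+O(\eps H^2).
\]
A singular affine map extracts this number.
\end{proof}

We use the following form of digit extraction. Given an integer $\Lambda\ge2$, a
real number $\xi_0$, and $\vartheta_1,\dots,\vartheta_k\in[0,1)$, put
$\xi=\lfloor\Lambda\xi_0\rfloor/\Lambda+\sum_j\lfloor\Lambda\vartheta_j\rfloor\Lambda^{-j-1}$.
Then
\begin{equation}\label{eq:digits}
|\xi-\xi_0|\le\frac1\Lambda,\qquad
\bigl|e^{2\pi\ii\Lambda^j\xi}-e^{2\pi\ii\vartheta_j}\bigr|\le\frac{2\pi}\Lambda
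\quad(1\le j\le k).
\end{equation}

\begin{proposition}[Table Lookup]\label{prop:table}
Let $v_1,\dots,v_k\in[-H,H]$ and $\eta\in(0,1)$. There are $\tilde v_j\in[-H,H]$ with
$|\tilde v_j-v_j|\le\eta$ such that the map $j\mapsto\tilde v_j$ on $\{1,\dots,k\}$
is realizable with size $(H/\eta)^{Ck}$. The length of the program does not depend
on $k$.
\end{proposition}

\begin{proof}
Write $v_j=H\cos(2\pi\vartheta_j)$, let $\Lambda=\lceil2\pi H/\eta\rceil$, and take
$\xi$ from \eqref{eq:digits} with $\xi_0=0$. Using Lemma~\ref{lem:ops}, compose
\[
j\ \mapsto\ j\log\Lambda\ \mapsto\ \Lambda^j\ \mapsto\ 2\pi\xi\Lambda^j\ \mapsto\
e^{2\pi\ii\xi\Lambda^j}\ \mapsto\ H\cos(2\pi\xi\Lambda^j)=:\tilde v_j.\qedhere
\]
\end{proof}

It remains to turn one scalar into a point of $\R^d$. Suppose $d=n+2d'$, and write
$x=(x',z)\in\R^n\times\mathbb C^{d'}$. For $R\ge1$ and an integer $\Lambda\ge2$, define
\begin{equation}\label{eq:Xi}
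\Gamma(\xi)=R\Bigl(e^{2\pi\ii\Lambda^{2l}\xi}+e^{2\pi\ii\Lambda^{2l+1}\xi}\Bigr)_{l=1}^{d'},
\qquad \Xi(x')=\bigl(x',\Gamma(x_1)\bigr).
\end{equation}

\begin{lemma}[Space-Filling Curve]\label{lem:curve}
Let $\eta\in(0,1)$ and $\Lambda=\lceil30dR/\eta\rceil$. There is a map
$E:[-R-n,R+n]\to\R^n$, realizable with size $\Lambda^{Cd}$, such that every
$a\in\R^d$ with $|a|\le R$ is within $\eta$ of $\Xi(E(v))$ for some $v$. Both $E$ and
$\Xi$ are $\Lambda^{Cd}$-Lipschitz.
\end{lemma}

\begin{proof}
The bound on $\Lip\Xi$ follows by differentiation. Each complex coordinate of $a$
is $R$ times a sum of two unit complex numbers. By \eqref{eq:digits}, moving the
first coordinate of $a$ by at most $1/\Lambda$ gives a point $x'$ with $|x'|\le R+1$ and
\[
|\Xi(x')-a|\le(1+4\pi R\sqrt d)/\Lambda\le\eta/2 .
\]
So it suffices that $E$ comes within $\eta'=\eta/(2\Lip\Xi)$ of every such $x'$.

Let $T_j$ be the twist of the plane $(x_j,x_{j+1})$ with frequency $\omega_j\ge2\pi$,
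and set $E=T_{n-1}\circ\dots\circ T_1$. For any $z\in\mathbb C$, some
$v\in[|z|,|z|+\sqrt{2\pi/\omega_j}]$ satisfies $\omega_jv^2\equiv\arg z\pmod{2\pi}$.
For this $v$,
\[
|ve^{\ii\omega_jv^2}-z|\le\sqrt{2\pi/\omega_j}.
\]
Apply this to the last two coordinates of $x'$ and proceed downwards. Twists
preserve the norm, and $\Lip T_j\le1+2\omega_j(R+n)^2$ on the ball of radius $R+n$.
We obtain $|v|\le R+n$ with
\[
|E(v)-x'|\le\sum_j\sqrt{2\pi/\omega_j}\prod_{l>j}\Lip T_l .
\]
Choose $\omega_{n-1},\dots,\omega_1$ in this order, so that each term is at most
$\eta'/n$. All of them can be taken at most $\Lambda^{Cd}$.
\end{proof}

\section{Quadratic Flows to Reverse Diffusions}

We now show that the reverse SDE can execute a tame program and then apply $\Xi$.
Let $\bar Y$ be the first $n$ coordinates of the solution of \eqref{eq:sde} with the
zero network, driven by the same initial value and Brownian motion as $Y$. Each
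$\bar Y_\tau$ is a centred isotropic Gaussian vector with variance between $1/C$ and $C$.

\begin{proposition}[Execution of a Program]\label{prop:exec}
Let $d=n+2d'$, let a program of length $J$ be $M$-tame on a compact set
$D\subset\R^n$, and let $\Xi$ be given by \eqref{eq:Xi}. Let $\tau_*\in[T/2,T)$ and
$\eta\in(0,1)$. There is $\theta\in\Net(N,B)$ with
\[
\boxed{N\le d+4J\binom{n+2}2+9,\qquad B\le C\log\frac{dMR\Lambda^d}{\eta},}
\]
where $C$ may depend on $J$ and $n$, such that
\begin{enumerate}
\item[(a)] $\PP\bigl(\bar Y_{\tau_*}\in D\text{ and }|Y_{\tau_*}-\Xi(\Phi(\bar Y_{\tau_*}))|>\eta\bigr)\le\eta$;
\item[(b)] $|s_\theta(x,T-\tau)|\le\eta(1+|x|)^3$ for all $x\in\R^d$ and $\tau\in[\tau_*,T]$.
\end{enumerate}
\end{proposition}

\begin{remark}
Each field $Q_j$ is switched on by a short pulse in time. The complex coordinates
are damped oscillators, which come to rest and are then kicked twice. The times of
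the kicks depend on $x_1$, and therefore so do the final phases.
\end{remark}

\begin{proof}
We may assume that $M$ is an integer. Put $P=dMR\Lambda^d/\eta$, $L=P^{C_0}$ and
$\lambda=L^{20}$, where $C_0$ is a large constant. In this proof, $\lesssim$ hides
a factor $P^C$ with $C$ independent of $C_0$. Thus a quantity $\lesssim1/L$ is
smaller than any given power of $1/P$ once $C_0$ is large enough.

\emph{Step 1: the network.}
Let $\tau_0=\tau_*-\lambda^{-1/2}\ge T/4$, and introduce the fast time
$r=\lambda(\tau-\tau_0)$. The time $\tau_*$ corresponds to $r=\sqrt\lambda$. Set
\[
r_j=(2j-1)L,\qquad r_*=(2J+1)L,\qquad
\ell_1(\xi)=\xi+M+1,\qquad \ell_2=\Lambda\ell_1,
\]
\[
\Omega=\operatorname{diag}(2\pi\ii\Lambda^{2l})_{l\le d'},\qquad
A=\Omega-I/L,\qquad \chi=R(1,\dots,1).
\]
Then $\Gamma(\xi)=\sum_{i=1}^2e^{\ell_i(\xi)\Omega}\chi$. Define a field
$V=(V',V'')$ on $\R^n\times\mathbb C^{d'}$ by
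\begin{align*}
V'(x',r)&=\sum_{j=1}^J\sigma''(r-r_j)\,Q_j(x'),\\
V''(x,r)&=\sigma'\bigl(L(r_*-r)\bigr)Az+\Pi(x_1,r)\chi,\qquad
\Pi(\xi,r)=\sum_{i=1}^2L\sigma''\bigl(L(r_*-r-\ell_i(\xi))\bigr).
\end{align*}

We approximate $V$ by finite differences of $\sigma$, as in \cite{Mhaskar}. By
\eqref{eq:softplus}, for all real $\zeta,a,b$ and $h>0$,
\begin{align*}
\Bigl|\frac{\sigma(\zeta+ha+hb)-\sigma(\zeta+ha)-\sigma(\zeta+hb)+\sigma(\zeta)}{h^2}-ab\,\sigma''(\zeta)\Bigr|
&\le h|ab|(|a|+|b|),\\
\Bigl|\frac{\sigma(\zeta+ha)-\sigma(\zeta)}h-a\,\sigma'(\zeta)\Bigr|&\le ha^2 .
\end{align*}
Take $\zeta$ affine in $(x,\tau)$. The first formula, with
$a,b\in\{1,x_1,\dots,x_n\}$, spends four neurons on each monomial of each $Q_j$ and
on each term of $\Pi$. The second spends one neuron on each real coordinate of $z$,
and one more on the shared term $\sigma(\zeta)$. This gives the bound on $N$.

Let $h$ be a large fixed power of $1/L$, and round the parameters to $C\log L$ bits.
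Zero parameters remain zero. With $g_*$ the value of $g$ at generation time
$\tau_*$, we obtain a network
\[
s_\theta(x,T-\tau)=\lambda g_*^{-2}V(x,r)+e(x,\tau),\qquad
|e(x,\tau)|\le\lambda^{-1}(1+|x|)^3 .
\]
Its first $n$ components depend only on $(x',\tau)$, and their error $e'$ is at most
$\lambda^{-1}(1+|x'|)^3$. Put $\varrho=g^2/g_*^2$. It lies in $[1/C,C]$, and
$|\varrho-1|\le C\lambda^{-1/2}$ on $[\tau_0,\tau_*]$.

\emph{Step 2: the first $n$ coordinates.}
Write $Y=(Y',Z)$ and $w_\tau=\int_{\tau_0}^\tau g\,dW'$, where $W'$ consists of the first
$n$ coordinates of $W$. By Doob's inequality, outside an event of probability
$\eta/2$,
\[
\sup_{[0,T]}|\bar Y|\le CP,\qquad \sup_{[\tau_0,\tau_*]}|w|\le L\lambda^{-1/4}=L^{-4}.
\]
We argue pathwise, assuming these bounds and $\bar Y_{\tau_*}\in D$.

For $\tau\le\tau_0$, each pulse has used at most $e^{-L}$ of its unit mass. As long as
$|Y'-\bar Y|\le1$, this gives $|Y'-\bar Y|\lesssim e^{-L}+\lambda^{-1}$. So that bound
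holds up to $\tau_0$, and $|Y'_{\tau_0}-\bar Y_{\tau_*}|\lesssim L^{-4}$.

Let $\psi$ be $\sigma''$ restricted to $[-L,L]$ and normalized, so that
$\|\psi-\sigma''\|_{L^1}\le4e^{-L}$. The flow $\tilde\Phi$ of
$\tilde V=\sum_j\psi(r-r_j)Q_j$ is a time change of the flow of the program. Let $x(r)$
be its trajectory from $x(0)=\bar Y_{\tau_*}$. Let $y=Y'-w$, regarded as a function of
$r\in[0,\sqrt\lambda]$. Then
\[
\dot y=\varrho V'(y+w,r)+\lambda^{-1}(\kappa Y'+g^2e').
\]
Suppose $|y-x|\le1/M$ on $[0,r']$. Each pulse has unit mass, so
\[
\int_0^{r'}|\dot y-\tilde V(y,r)|\,dr\lesssim L^{-4}+\lambda^{-1/2}+e^{-L}\lesssim L^{-4}.
\]
Integrate the identity
$\frac{d}{dr}\tilde\Phi_{r,r'}(y(r))=\nabla\tilde\Phi_{r,r'}(y(r))\,(\dot y-\tilde V(y,r))$
and use tameness. This yields
\[
|y(r')-x(r')|\le M\Bigl(|y(0)-x(0)|+\int_0^{r'}|\dot y-\tilde V(y,r)|\,dr\Bigr)\lesssim L^{-4}.
\]
Hence $|y-x|$ never reaches $1/M$. We conclude that $|Y'|\lesssim1$ on $[0,\tau_*]$ and
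\begin{equation}\label{eq:core}
|Y'-\Phi(\bar Y_{\tau_*})|\lesssim L^{-4}\qquad\text{for }2JL\le r\le\sqrt\lambda .
\end{equation}

\emph{Step 3: the oscillators.}
Let $\xi$ be the first coordinate of $\Phi(\bar Y_{\tau_*})$. Since $|\xi|\le M$, we have
$1\le\ell_i(\xi)\lesssim1$. Let $Y^1$ be the first coordinate of $Y$.

For $r\le2JL$, both $\Pi(Y^1,r)$ and $\Pi(\xi,r)$ are at most $2Le^{-L(r_*-r)/2}$. For
larger $r$, \eqref{eq:core} and $|\sigma'''|\le\sigma''$ give
$|\Pi(Y^1,r)-\Pi(\xi,r)|\lesssim L^{-3}\Pi(\xi,r)$. As $\int\Pi(\xi,r)\,dr=2$,
\begin{equation}\label{eq:kick}
\int_{-\lambda\tau_0}^{\sqrt\lambda}|\Pi(Y^1,r)-\Pi(\xi,r)|\,dr\lesssim L^{-3}.
\end{equation}

Let $Z^0$ solve the linear equation obtained from that of $Z$ by deleting $\Pi$ and the
last components $e''$ of $e$. Its propagator
\[
\mathcal U(\tau,u)=\exp\int_u^\tau\bigl(\kappa+\lambda\varrho\,\sigma'(L(r_*-r))A\bigr)
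\]
is diagonal and has norm at most $C$. For $u\le\tau_0$, the damping gives
$\|\mathcal U(\tau_*,u)\|\le Ce^{-\lambda(\tau_0-u)/(CL)}$. By It\^o's isometry,
$\E|Z^0_{\tau_*}|^2\lesssim L/\lambda+\lambda^{-1/2}\lesssim L^{-10}$.

Since $\operatorname{Re}\langle z,Az\rangle\le0$, It\^o's formula also bounds the second
moment of $Z^0$ at any stopping time by $Cd$. So, outside a second event of
probability $\eta/2$, we have $|Z^0_{\tau_*}|\le1/L$ and $\sup|Z^0|\le CP$.

By variation of constants,
\[
Z_\tau-Z^0_\tau=\int_0^\tau\mathcal U(\tau,u)\,\lambda\varrho\,\Pi(Y^1,r)\chi\,du
+\int_0^\tau\mathcal U(\tau,u)\,g^2e''\,du .
\]
The first integral is $\lesssim1$ by \eqref{eq:kick}. As long as the second has norm at
most one, $|Y|\lesssim1$, and the second is then $\lesssim\lambda^{-1}$. Hence it is
$\lesssim\lambda^{-1}$ up to time $\tau_*$.

We evaluate the first integral at $\tau_*$. For $0\le r\le\sqrt\lambda$,
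\eqref{eq:softplus} gives
\[
\int_r^{\sqrt\lambda}\varrho\,\sigma'(L(r_*-r'))\,dr'=(r_*-r)_++O(1/L).
\]
The map $t\mapsto e^{tA}$ is $\|A\|$-Lipschitz on $t\ge0$. So $\mathcal U(\tau_*,u)$
differs from $e^{(r_*-r)_+A}$ by $\lesssim1/L$, where $r$ is the fast time of $u$.

The $i$th term of $\Pi(\xi,\cdot)$ is a probability density centred at
$r_*-\ell_i(\xi)$. It has mean absolute deviation $O(1/L)$ and mass $O(e^{-L})$
outside $[0,\sqrt\lambda]$. Together with \eqref{eq:kick}, this gives
\[
\Bigl|Z_{\tau_*}-\sum_{i=1}^2e^{\ell_i(\xi)A}\chi\Bigr|\lesssim1/L .
\]
Replacing $A$ by $\Omega$ costs $\lesssim1/L$ and turns the sum into $\Gamma(\xi)$.
With \eqref{eq:core}, this proves (a).

\emph{Step 4: switching off.}
For $r\ge\sqrt\lambda$, the field $V'$ and the linear part of $V''$ are
$\lesssim e^{-L}(1+|x|)^2$. If $|\ell_2(x_1)|\le\sqrt\lambda/2$, then $\Pi\le2Le^{-L}$.
Otherwise $1+|x|\gtrsim\sqrt\lambda$, and
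\[
\lambda\Pi\le2\lambda L\lesssim L\lambda^{-1/2}(1+|x|)^3 .
\]
In both cases $|s_\theta|\lesssim L^{-9}(1+|x|)^3$, which proves (b).
\end{proof}

\begin{lemma}[Final Smoothing]\label{lem:smooth}
Suppose $\Sigma_{\tau_*}=\gamma^2\le1$ and property \textup{(b)} above holds. Given
$m_{\tau_*}Y_{\tau_*}=x$, the density of $Y_T$ is, for almost every $y$, at least
\[
\phi_\gamma(y-x)\exp\bigl(-C\eta\,(d+|x|+|y|)^6\bigr).
\]
\end{lemma}

\begin{proof}
In the clock $t=\gamma^2-\Sigma_\tau$, the process $U=m_\tau Y_\tau$ solves
$dU=b(U,t)\,dt+dW$ on $[0,\gamma^2]$, for a Brownian motion $W$. The drift $b$ is
globally Lipschitz in space, and $|b(u,t)|\le C\eta(1+|u|)^3$. By Girsanov's theorem
and Jensen's inequality, the density is at least
\[
\phi_\gamma(y-x)\exp\E\Bigl[\int b\cdot dU-\frac12\int|b|^2dt\Bigr],
\]
where $U$ is now the Brownian bridge from $x$ to $y$.

Put $\Delta=d+|x|+|y|$. Along the bridge, $\E|b|^2\le C\eta^2\Delta^6$. The bridge is a
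Brownian motion with drift $(y-U_t)/(\gamma^2-t)$. The $L^2$ norm of this drift is at
most $|y-x|/\gamma^2+\sqrt{d/(\gamma^2-t)}$, whose integral is at most $2\Delta$. By the
Cauchy--Schwarz inequality, the expectation is at least
$-C\eta\Delta^4-C\eta^2\Delta^6$.
\end{proof}

\section{From Bounded Width to Distribution Approximation}

Rounding a Gaussian variable gives atoms whose masses we cannot choose. The next
lemma shows that few of them are needed to form any prescribed weights. We write
$[\xi]$ for the integer nearest to $\xi$.

\begin{lemma}[Prescribing the Weights]\label{lem:weights}
Let $\xi\sim\mathcal N(0,1)$, let $(w_1,\dots,w_k)$ be a probability vector, and let
$0<\delta\le1/2$. There are $1\le K,k'\le Ck\log(1/\delta)$ and labels
$\iota(j)\in\{1,\dots,k\}$ for $|j|\le k'$ such that, for every $i$,
\[
\PP\bigl(|[K\xi]|\le k',\ \iota([K\xi])=i\bigr)\ge w_i-\delta .
\]
\end{lemma}

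\begin{proof}
Let $u=1+\sqrt{2\log(1/\delta)}$, $K=k(2+u)$ and $k'=\lfloor Ku\rfloor$. Call $w_i$ minus
the mass already labelled $i$ the deficit of $i$. For $j=0,1,\dots,k'$ in turn, give
$\pm j$ the label with the largest deficit.

Before step $j$, the deficits sum to $\rho_j=\PP(|[K\xi]|\ge j)$. The Gaussian hazard
rate at $x\ge0$ is at most $1+x$. So step $j$ labels mass at most
$(2+u)\rho_j/K=\rho_j/k$, and no deficit becomes negative. At the end the deficits sum
to at most $\PP(|\xi|>u-1)\le\delta$.
\end{proof}

\begin{proposition}[Gaussian Mixtures]\label{prop:mix}
There is an absolute constant $N_0$ with the following property. Let $d\ge2$,
$R\ge1$, $0<\gamma\le\gamma_0$ and $0<\eps\le1/2$. Let
$q=\sum_{i=1}^kw_i\phi_\gamma(\cdot-a_i)$ be a mixture with $|a_i|\le R$. There is
$\theta\in\Net(d+N_0,B)$, with $B\le Cdk\log^2\frac{dkR}{\gamma\eps}$, such that
\[
\boxed{\mu_\theta(y)\ge q(y)\,e^{-\eps(1+|y|)^6}\quad\text{for almost every }y.}
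\]
Consequently, for every probability measure $\mu$,
\begin{equation}\label{eq:transfer}
\KL(\mu\|\mu_\theta)\le\KL(\mu\|q)+\eps\int(1+|y|)^6d\mu(y).
\end{equation}
\end{proposition}

\begin{proof}
Choose $n\in\{2,3\}$ with $d-n$ even, and $\tau_*$ with $\Sigma_{\tau_*}=\gamma^2$. For a
large constant $C_1$, put
\[
\delta=\frac{\eps}{12k},\qquad w_i'=\Bigl(1-\frac\eps4\Bigr)w_i+3\delta,\qquad
\eta=\frac{\delta\gamma^2}{C_1(d+R)^6}.
\]
Apply Lemma~\ref{lem:weights} to the probability vector $w'$. Let $\xi(x')$ be the
multiple of $x_1$ for which $\xi(\bar Y_{\tau_*})$ is standard Gaussian. With
$H=Ck'/\delta$, let
\[
D=\Bigl\{x'\in\R^n:\ |x'|\le H,\ \ |K\xi(x')-j|\le\tfrac12-\tfrac1H
\text{ for some integer }|j|\le k'\Bigr\}.
\]
Requiring $\bar Y_{\tau_*}\in D$ lowers each probability in Lemma~\ref{lem:weights} by at
most $\delta$.

Apply Lemma~\ref{lem:curve} with radius $CR$, and choose $v_i$ with
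$|\Xi(E(v_i))-a_i/m_{\tau_*}|\le\eta$. After shifting the index, apply
Proposition~\ref{prop:table} to the table $j\mapsto v_{\iota(j)}$, with accuracy
$\eta/(1+\Lip(\Xi\circ E))$. By Lemmas~\ref{lem:closure} and~\ref{lem:ops}, the composition
\[
x'\ \mapsto\ K\xi(x')\ \mapsto\ j\ \mapsto\ \tilde v_j\ \mapsto\ E(\tilde v_j)
\]
is realizable on $D$. Realize it with error $\eta/(2\Lip\Xi)$. The length of this program
is bounded by an absolute constant, and it is $M$-tame with
$\log M\le Cdk'\log(dR/\eta)$.

Proposition~\ref{prop:exec} now gives a network with the stated width and precision.
Let $\mathcal E_i$ be the event that $\bar Y_{\tau_*}\in D$, its label is $i$, and
$|m_{\tau_*}Y_{\tau_*}-a_i|\le C\eta$. These events are disjoint and are determined by time
$\tau_*$. They satisfy
\[
\PP(\mathcal E_i)\ge w_i'-2\delta-\eta\ge(1-\eps/4)w_i .
\]
Moving the centre of $\phi_\gamma(y-a_i)$ by $C\eta$ changes its logarithm by at most
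$C\eta\gamma^{-2}(R+|y|)$. The Markov property and Lemma~\ref{lem:smooth} therefore give
\[
\mu_\theta(y)\ge(1-\eps/4)\,q(y)\exp\bigl(-C\eta\gamma^{-2}(d+R+|y|)^6\bigr).
\]
For large $C_1$, the right side is at least $q(y)e^{-\eps(1+|y|)^6}$.
\end{proof}

\begin{theorem}[Universal Approximation at Width $d+O(1)$]\label{thm:main}
Let $d\ge2$. For every $\mu$ with $\KL(\mu\|\phi)<\infty$ and a finite sixth moment,
\[
\boxed{\inf_{\theta\in\Net(d+N_0)}\KL(\mu\|\mu_\theta)=0 .}
\]
Every probability density on $\R^d$ is a limit in total variation of laws $\mu_\theta$
with $\theta\in\Net(d+N_0)$. With $d-1$ neurons, both statements fail for some Gaussian $\mu$.
\end{theorem}

\begin{remark}[Interpretation and Comparison with Existing Work]
For the variance-preserving and variance-exploding models, the bound of \cite{Truong}
has the form $\KL(p_T\|p_{\mathrm{prior}})+\frac12g_{\max}^2\eps$. It requires a
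Lipschitz score, Novikov's condition, and a width that depends on $\mu$ and $\eps$.
Theorem~\ref{thm:main} has no prior term and no condition on the score, and one
architecture serves every target and accuracy. In particular, the number of neurons
alone gives no bound on the complexity of the family of generated laws.
\end{remark}

\begin{proof}
Fix $\delta\in(0,1)$, and let $q_\gamma=(1-\delta)\,\mu*\phi_\gamma+\delta\phi$. As
$\gamma\to0$, $\mu*\phi_\gamma\to\mu$ almost everywhere. Also $\log(\mu/q_\gamma)$ is at most the
$\mu$-integrable function $\log(\mu/(\delta\phi))$. The reverse Fatou lemma gives
\[
\limsup_{\gamma\to0}\KL(\mu\|q_\gamma)\le-\log(1-\delta).
\]

Fix a small $\gamma$. Then $q_\gamma=\nu*\phi_\gamma$ for a probability measure $\nu$. Take
finitely supported probability measures $\nu_l\to\nu$ weakly. The finite mixtures
$q^l=(1-\delta)\,\nu_l*\phi_\gamma+\delta\phi_\gamma$ converge pointwise to a limit that is at
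least $(1-\delta)q_\gamma$. Since $\KL(\mu\|\phi_\gamma)<\infty$, the same argument gives
\[
\limsup_{l\to\infty}\KL(\mu\|q^l)\le\KL(\mu\|q_\gamma)-\log(1-\delta).
\]
As $\delta$ is arbitrary, \eqref{eq:transfer} proves the first statement. The second
follows by Pinsker's inequality, since bounded densities of compact support are dense
among all densities in $L^1$.

If $N<d$, choose a unit vector $e$ orthogonal to every $\alpha_i$. The network does not
enter the equation for $e^\top Y$. So $e^\top Y_T\sim\mathcal N(0,\bar v)$, with $\bar v$
independent of $\theta$. By data processing, $\mu=\mathcal N(0,2\bar vI_d)$ stays a
fixed positive distance from $\mu_\theta$ in total variation, and hence in KL divergence.
\end{proof}

For $\beta>0$, let $\mathcal H_\beta$ consist of the densities $\mu=\phi+f$, where $f$ is
supported in $[0,1]^d$, $\int f=0$, $|f|\le\phi/2$, and $f$ has H\"older norm
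$\|f\|_{C^\beta(\R^d)}\le1$.

\begin{theorem}[Optimal Rate in the Precision]\label{thm:rate}
Let $d\ge2$ and $\beta>0$. There are constants $c,C>0$, which may depend on $d$ and
$\beta$, such that for all large $B$,
\[
\boxed{c\,B^{-2\beta/d}\le\sup_{\mu\in\mathcal H_\beta}\ \inf_{\theta\in\Net(d+N_0,B)}
\KL(\mu\|\mu_\theta)\le C\,B^{-2\beta/d}(\log B)^{5\beta}.}
\]
A lower bound of the same order holds for every family of $2^{O(B)}$ distributions.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Place mean-zero bumps of width $h$ and height $ch^\beta$ on a grid in $[0,1]^d$. The
Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsybakov} gives $\exp(ch^{-d})$ members of
$\mathcal H_\beta$ at pairwise total variation distance at least $ch^\beta$. If
$h^{-d}$ is a large multiple of $B$, they outnumber the given family. One of them is then at
distance at least $ch^\beta/2$ from the whole family, and Pinsker's inequality
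applies. The set $\Net(d+N_0,B)$ has $2^{O(B)}$ elements.

\emph{Upper bound.}
We approximate $\mu$ by a finite mixture, using deconvolution as in \cite{KRV} and moment
matching as in \cite{GhosalVaart}. Let $\gamma$ be small, let $G$ be convolution with
$\phi_\gamma$, and let $r=\lceil\beta\rceil$. The operator $(I-G)^j$ annihilates
polynomials of degree less than $2j$. Use Taylor's formula within distance one of the
cube, and the Gaussian tail elsewhere. This gives
\[
|(I-G)^rf(y)|\le C\gamma^\beta e^{-|y|^2},\qquad
|(I-G)^jf(y)|\le C\gamma^{\min(\beta,1)}e^{-|y|^2}\quad(1\le j\le r).
\]
Hence $\nu=\phi_{\sqrt{1-\gamma^2}}+\sum_{j=0}^{r-1}(I-G)^jf$ is a probability density with
Gaussian tails. It satisfies $G\nu=\mu-(I-G)^rf$, and so $|G\nu-\mu|\le C\gamma^\beta\mu$.

Put $\ell=\log(1/\gamma)$ and $\delta=\gamma^{4\beta+4}$. Take a centred cube of side
$O(\sqrt\ell)$ outside which $\nu$ has mass at most $\delta$, and move that mass to the
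origin. Divide the cube into cells of side $\gamma$. On each cell, Carath\'eodory's theorem
replaces $\nu$ by at most $l^d$ atoms with the same moments of degree less than $l$.
Call the result $\nu'$.

For a vector $v$, the Hermite polynomial formula gives
$\|\partial_v^l\phi_\gamma\|_{L^1}\le(|v|/\gamma)^l\sqrt{l!}$. Taylor's formula on each cell
then yields
\[
\|G\nu-G\nu'\|_{L^1}\le2\delta+2d^{l/2}/\sqrt{l!}\le3\delta
\]
for some $l=O(\ell)$. The mixture $q=(1-\delta)G\nu'+\delta\phi_\gamma$ has
$k\le C\gamma^{-d}\ell^{3d/2}$ components. It satisfies $\|q-G\nu\|_{L^1}\le5\delta$ and
$\log(\mu/q)\le C\gamma^{-2}(1+|y|^2)$.

Write $\KL(\mu\|q)=\int(\mu\log(\mu/q)-\mu+q)$. Where $q<\mu/2$, we have
$|q-G\nu|\ge\mu/4$. So this set has $\mu$-measure at most $20\delta$, and by the
Cauchy--Schwarz inequality it contributes at most $C\gamma^{-2}\sqrt\delta$. Elsewhere the
integrand is at most
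\[
C\min\Bigl\{\frac{(\mu-q)^2}\mu,|\mu-q|\Bigr\}\le C\frac{(\mu-G\nu)^2}{\mu}+C|G\nu-q| .
\]
Thus $\KL(\mu\|q)\le C\gamma^{2\beta}$.

Proposition~\ref{prop:mix} with $\eps=\gamma^{2\beta}$ now gives
$\KL(\mu\|\mu_\theta)\le C\gamma^{2\beta}$ with at most $C\gamma^{-d}\ell^{3d/2+2}$ bits. Take
$\gamma^d$ to be a large multiple of $(\log B)^{3d/2+2}/B$, and use
$3\beta+4\beta/d\le5\beta$.
\end{proof}

The exponent $2\beta/d$ reflects the size of $\mathcal H_\beta$. For targets with an
efficient sampler, the curse of dimensionality disappears. To prove this we use the
following result of Bournez, Gra\c{c}a and Pouly. It is one direction of their
characterization of polynomial-time real functions \cite{BGP17}, in the equivalent
time--space form of \cite{BGP16}.

\begin{quote}
If $F:[0,1]\to\R$ is computable in polynomial time, there are polynomial maps $p_0,p$
and a constant $C$ with the following property. For every $x\in[0,1]$, the solution of
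$\dot y=p(y)$, $y(0)=p_0(x)$ exists for $t\ge0$ and satisfies $|y(t)|\le(2+t)^C$.
Moreover, $|y_1(t)-F(x)|\le e^{-u}$ whenever $u\ge0$ and $t\ge(2+u)^C$.
\end{quote}

\begin{theorem}[Efficiently Samplable Distributions]\label{thm:eff}
After enlarging the absolute constant $N_0$, there is an absolute constant $d_1$ such
that the following holds for $d\ge d_1$. Consider a Boolean circuit with at most $S$
gates and $S$ uniformly random input bits, whose output is a vector in $[-1,1]^d$ written
in binary. Let $\mu$ be the law of the output convolved with $\phi_\gamma$, where
$0<\gamma\le\gamma_0$. For every $\eps\in(0,1/2]$ there is $\theta\in\Net(d+N_0,B)$ with
\[
\boxed{\KL(\mu\|\mu_\theta)\le\eps,\qquad B\le\Bigl(S+d+\log\frac1{\gamma\eps}\Bigr)^C .}
\]
\end{theorem}

\begin{proof}
Call a map \emph{weakly realizable} if the definition of realizability holds with
$\exp((2+\log(H/\eta))^C)$ in place of $(H/\eta)^C$. The proof of
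Lemma~\ref{lem:closure} applies unchanged.

\emph{A universal function.}
Read a binary string $w$ as a self-delimiting description of a circuit followed by an
input. Let $e(w)\in[0,1]$ be the output, as a binary fraction, and let $e(w)=0$ if $w$ is
malformed. If $w$ has length $l\ge1$ and numerical value $\operatorname{val}(w)$, put
\[
x_w=2^{-l}+2^{-2l}\operatorname{val}(w),\qquad F(x_w)=2^{-2l}e(w).
\]
Set $F(0)=F(1)=0$ and interpolate linearly. Then $F$ is $4$-Lipschitz, and its values at
dyadic rationals are computable in polynomial time. So $F$ is computable in polynomial time.

Take the ODE given by the quoted result. Adjoining all monomials in $y$ of degree at most
$\deg p$ as new variables makes it quadratic. In dimension $n\ge d_1$, for a large enough
absolute constant $d_1$, its initial condition is realizable. Indeed, the fields
$\dot x_{i+1}=x_1x_i$ produce the powers of $x_1$, and a singular affine map combines them.

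Running the ODE for time $t=(2+\log(1/\eta))^C$ is a program of length one. Its
trajectories are bounded by a power of $2+t$, so by Gronwall's inequality it is
$\exp((2+t)^C)$-tame. Projecting on the first coordinate, we see that $F$ is weakly realizable.

\emph{The sampler.}
The target is a mixture of $k=2^S$ Gaussians with equal weights, indexed by the input.
Repeat the proof of Proposition~\ref{prop:mix} with $R=\sqrt d$, with $\eps/(Cd^3)$ in
place of $\eps$, and with $n\in\{d_1,d_1+1\}$. We make two changes.

First, take $K=2^{S+1}/\delta$, $k'=\lceil2K/\delta\rceil$ and $\iota(j)=j\bmod2^S$.
Shifting $K\xi$ by one changes its law by at most $1/K$ in total variation. So the
probabilities of any two residues differ by at most $\delta/2$. Truncation at $k'$ loses at
most $\delta/2$ more, and the inequality of Lemma~\ref{lem:weights} holds.

Second, we replace Proposition~\ref{prop:table}. The proof of Lemma~\ref{lem:curve} finds $v$
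from $a$ by polynomially many arithmetic operations, roundings, square roots and inverse
trigonometric functions. At the cost of doubling $\eta$, polynomially many digits suffice.
So the table $j\mapsto v_{\iota(j)}$, rescaled to $[0,1]$, is computed by a circuit of
polynomial size.

Let $w(j)$ be the description of that circuit, followed by $j+k'$ written with a fixed
number of bits. These strings have a common polynomial length. The point $x_{w(j)}$ is
an affine function of $j$, and $v_{\iota(j)}$ is an affine function of $F(x_{w(j)})$.

The resulting program again has length bounded by an absolute constant, and now $\log M$
is polynomial. Proposition~\ref{prop:exec} and \eqref{eq:transfer} with $q=\mu$ finish the
proof, because $\int(1+|y|)^6d\mu\le Cd^3$.
\end{proof}

Finally, we show that the score is out of reach at bounded width. The argument uses the
classical fact that sums of ridge functions are annihilated by products of directional
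derivatives \cite{DiaconisShahshahani}.

\begin{proposition}[Scores Need Unbounded Width]\label{prop:score}
Let $d\ge2$ and $\mu\in\mathcal H_\beta\setminus\{\phi\}$. For every finite $N$,
\[
\inf_{\theta\in\Net(N)}\int_0^T\E_{p_t}\bigl|s_\theta(X_t,t)-s(X_t,t)\bigr|^2dt>0 .
\]
\end{proposition}

\begin{proof}
For $t>0$, $p_t$ is the sum of a Gaussian density and a perturbation. The perturbation is
a nonzero function of compact support convolved with a Gaussian of strictly smaller
variance. Its ratio to the Gaussian density is therefore a nonzero Schwartz function,
bounded by $1/2$ in absolute value. So $s(\cdot,t)$ is a linear map plus a nonzero Schwartz
field $\psi_t$.

Suppose that the infimum is zero, where we may assume $N\ge2$. A minimizing sequence converges
to $s$ in $L^2_{\mathrm{loc}}(\R^d\times(0,T))$. Each network in it is annihilated by
$\partial_{e_1}\cdots\partial_{e_N}$, for unit vectors $e_i\perp u_i$. Pass to a
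subsequence along which these vectors converge. The limiting operator annihilates $s$, and
hence $\psi_t$. The Fourier transform of $\psi_t$ then vanishes off finitely many hyperplanes.
By continuity it vanishes everywhere, a contradiction.
\end{proof}

\section{Extensions and Future Directions}

\subsection{The Real Line and the Exact Width}

Our construction uses rotations, and we do not know whether any fixed width is universal
when $d=1$. A scalar target can of course be generated as a marginal in dimension two.
For $d\ge2$, the minimal width lies between $d$ and $d+N_0$. Our value of $N_0$ is large,
and we have not tried to reduce it.

\subsection{Trading Width for Precision}

The counting argument in Theorem~\ref{thm:rate} gives the lower bound $c(NB)^{-2\beta/d}$
for $\Net(N,B)$. We have matched it, up to logarithms, when $N$ is bounded. It would be
interesting to know whether one hidden layer attains it throughout the range between bounded
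width and logarithmic precision.

\subsection{Other Models}

We have treated linear forward drifts and the softplus activation. For ReLU networks, the
finite differences in Proposition~\ref{prop:exec} would need a replacement. For deterministic
samplers, the missing step is Lemma~\ref{lem:smooth}, since it is the noise that turns our
atoms into a density. Whether a probability flow of fixed width can be universal in total
variation is open.

\end{document}
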